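\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\av}{\operatorname{av}}

\title{On the $\Theta\big(\frac{\sqrt d}{(K\ln K)^{1/7}}\big)$ Convergence Rate of AdamW with Small $\varepsilon$\\ Measured by $\ell_1$ Norm}
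\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamW is run in practice with a negligible constant $\varepsilon$ in its denominator. The $\bO(\frac{\sqrt d}{K^{1/4}})$ rate of Li, Dong, and Lin instead takes $\varepsilon=\frac{\sigma^2}{d}$, where $K$ is the number of iterations, $d$ the dimension, and $\sigma^2$ the noise variance. They asked whether this choice is necessary, or whether the same rate holds with only a logarithmic dependence on $\frac1\varepsilon$. We prove that it is necessary. Under smoothness and bounded variance, in dimension $d\gtrsim K^{3/2}$, we determine the worst-case value of $\frac1K\sum_{k=1}^K\E[\|\nabla f(\x^k)\|_1]$ for optimally tuned AdamW, up to absolute constants, for every $0\le\varepsilon\le\frac{\sigma^2}{d}$. As $\varepsilon$ decreases, the rate grows like $\frac{\sqrt d}{K^{1/4}}(\frac{\sigma^2}{d\varepsilon})^{3/16}$ and then saturates at $\frac{\sqrt d}{(K\ln K)^{1/7}}$. The upper bound holds in every dimension and allows $\varepsilon=0$. The lower bound covers all constant learning rates, all momentum parameters, all second-moment memories of at most $K$ steps, and zero or small total weight decay. In particular, no such tuning lets Adam with a negligible $\varepsilon$ match the worst-case rate of SGD in high dimension, even when the noise variance is finite.
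\end{abstract}

\section{Introduction}

Adam \citep{kingma} and its version with decoupled weight decay, AdamW \citep{loshchilov}, are the standard optimizers for large neural networks. Both divide a moving average of the stochastic gradients by the square root of a moving average of their squares, and add a constant $\varepsilon$ to avoid division by zero; see Algorithm~\ref{alg}. This constant is meant to be too small to matter. With $\varepsilon=0$, the update is invariant to the scale of the gradient in each coordinate, which is the property that distinguishes these methods from SGD.

Recently, \citet{li-adamw} analyzed AdamW under the assumptions used for SGD: an $L$-smooth objective, an initial gap of at most $\Delta$, and unbiased stochastic gradients of variance at most $\sigma^2$. For large $K$ they obtained
\begin{equation}\label{eq:source}
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]\le\bO\left(\frac{\sqrt d}{K^{1/4}}\sqrt[4]{\sigma^2L\Delta}\right).
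\end{equation}
This is the $\ell_1$ counterpart of the rate of SGD, which is optimal in the $\ell_2$ norm \citep{arjevani}. Their theorem sets $\varepsilon=\frac{\sigma^2}{d}$, so that $\varepsilon$ is as large as a typical entry of the second moment. In their experiments, this value is six to ten orders of magnitude above the default. They left two alternatives open: either (\ref{eq:source}) can be proved with a weak dependence on $\varepsilon$, such as $\log\frac1\varepsilon$, or their choice of $\varepsilon$ is necessary.

The available evidence favors the first alternative. Several analyses give the rate $K^{-1/4}$ with logarithmic dependence on $\frac1\varepsilon$, at the price of a larger power of $d$ \citep{defossez,wang,hong}. RMSProp attains (\ref{eq:source}), up to logarithms, with a very small regularizer when the variance is bounded coordinate by coordinate \citep{li-rmsprop}. Sign descent with momentum attains the rate $\frac{\sqrt d}{K^{1/4}}$ with no $\varepsilon$ at all \citep{dong}. This paper shows that the second alternative is nevertheless the true one, and finds the exact cost of a small $\varepsilon$.

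\begin{algorithm}[H]
\caption{AdamW (Adam when $\lambda=0$)}\label{alg}
\begin{algorithmic}
\STATE Hyperparameters: $\eta,\theta,\beta,\lambda,\varepsilon$
\STATE Initialize $\x^1$, $\m^0=0$, $\bv^0=0$
\FOR{$k=1,2,\cdots,K$}
\STATE Draw a stochastic gradient $\g^k$ at $\x^k$
\STATE $\m^k=\theta\m^{k-1}+(1-\theta)\g^k$
\STATE $\bv^k=\beta\bv^{k-1}+(1-\beta)(\g^k)^2$
\STATE $\x^{k+1}=(1-\lambda\eta)\x^k-\eta\,\m^k/\sqrt{\bv^k+\varepsilon}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

Write $\rho=\frac{d\varepsilon}{\sigma^2}\in[0,1]$ and $N=\frac{K\sigma^2}{L\Delta}$. For large $K$ and $d\gtrsim K^{3/2}$, we prove that the worst-case value of $\frac1K\sum_{k=1}^K\E[\|\nabla f(\x^k)\|_1]$, after the best choice of $\eta$, $\theta$, $\beta\le1-\frac1K$, and small $\lambda\ge0$, is
\begin{equation}\label{eq:rate}
\Theta\left(\sqrt d\,\sigma\cdot\min\left\{\frac{1}{N^{1/4}\rho^{3/16}},\ \frac{1}{(N\ln N)^{1/6}\rho^{1/24}},\ \frac1{(N\ln N)^{1/7}}\right\}\right).
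\end{equation}
The upper and lower bounds match up to absolute constants, including the logarithms. At $\rho=1$, formula (\ref{eq:rate}) is (\ref{eq:source}). For smaller $\rho$ it has three consequences.

First, the rate (\ref{eq:source}) is attainable in this range if and only if $\varepsilon=\Omega(\frac{\sigma^2}{d})$. This answers the question of \citet{li-adamw}.

Second, Adam with a negligible $\varepsilon$ is polynomially slower than SGD in the worst case. To reach accuracy $\gamma\sqrt d\sigma$, it needs a number of iterations of order $\frac{L\Delta}{\sigma^2}\frac{\gamma^{-7}}{\ln(1/\gamma)}$, while $\bO(\frac{L\Delta}{\sigma^2}\gamma^{-4})$ suffice for SGD. The recent lower bounds of \citet{kim} and \citet{jin} give a suboptimal exponent only when the variance may be infinite.

Third, AdamW still converges at $\varepsilon=0$, with the dimension factor $\sqrt d$ and without bounded gradients. The best rate is attained with $\beta=\theta$.

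\subsection{Notation and Assumptions}

Operations on vectors are entrywise, $\|\cdot\|$ is the $\ell_2$ norm, and $t_+=\max\{t,0\}$. In Algorithm~\ref{alg}, a quotient with zero denominator is taken to be zero. Let $\F_k$ be the sigma field generated by the randomness of the first $k$ iterations. We follow \citet{li-adamw} in omitting bias correction, and we use their assumptions.

\begin{assumption}
$\|\nabla f(\y)-\nabla f(\x)\|\le L\|\y-\x\|$ for all $\x,\y\in\R^d$, and $f(\x^1)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}
$\E[\g^k|\F_{k-1}]=\nabla f(\x^k)$.
\end{assumption}
\begin{assumption}
$\E[\|\g^k-\nabla f(\x^k)\|^2|\F_{k-1}]\le\sigma^2$.
\end{assumption}

Throughout, $L,\Delta,\sigma>0$ and $0\le\varepsilon\le\frac{\sigma^2}{d}$. For a relative accuracy $\gamma\in(0,\frac1{10}]$, define
\begin{equation}\label{eq:defs}
\Gamma=\frac{L\Delta}{\sigma^2},\quad \rho=\frac{d\varepsilon}{\sigma^2},\quad \ell=\ln\frac1\gamma,\quad w=\sqrt\rho+\gamma^2\ell,\quad q=\rho^{1/4}+\gamma,\quad a=\gamma^2w.
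\end{equation}
We also write $\alpha=1-\theta$ and $\delta=1-\beta$.

\section{Convergence Rate of AdamW with Small $\varepsilon$}

This section states the two bounds and discusses their conditions. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1-3 hold. Let $0<\gamma\le\min\{\frac1{10},\sqrt\Gamma\}$ and $K\ge\frac{\Gamma}{\gamma^4wq}$. Set $\theta=\beta=1-a$ and $\eta=\frac{aq\sigma}{\sqrt dL}$, and take any $\lambda\ge0$ with $\lambda(\|\x^1\|_\infty+\eta K)\le\gamma$. Then AdamW satisfies $\lambda\|\x^k\|_\infty\le\gamma$ for all $k\le K$, and
\[
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]\le80\,\gamma\sqrt d\,\sigma .
\]
\end{theorem}

The next theorem shows that other tunings gain at most a constant factor.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c,C_0>0$ with the following property. Let $0<\gamma\le c_0\min\{1,\sqrt\Gamma\}$, $K=\frac{\Gamma}{\gamma^4wq}$, and $d\ge C_0K^{3/2}$. For any hyperparameters with
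\begin{equation}\label{eq:admissible}
\eta>0,\qquad0\le\theta<1,\qquad0\le\beta\le1-\frac1K,\qquad0\le\eta\lambda K\le c_0,
\end{equation}
there are a function $f$ and an oracle satisfying Assumptions 1-3 with $\x^1=0$ such that, with probability one,
\[
\|\nabla f(\x^k)\|_1\ge c\,\gamma\sqrt d\,\sigma\qquad\text{for all }0.9K\le k\le K.
\]
The oracle is memoryless: the conditional distribution of $\g^k$ depends only on $\x^k$.
\end{theorem}

Sections~\ref{sec:upper} and~\ref{sec:lower} contain the proofs, and Remarks~\ref{rem:upper} and~\ref{rem:lower} explain their main ideas. Solving for $\gamma$ gives the explicit rate.

\begin{corollary}\label{cor}
Let $K\ge K_0(\Gamma)$ and $d\ge C_0K^{3/2}$, where $K_0$ depends only on $\Gamma$. For every $0\le\varepsilon\le\frac{\sigma^2}{d}$, the quantity
\[
\inf_{\eta,\theta,\beta,\lambda}\ \sup_{f,\,\mathrm{oracle}}\ \frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]
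\]
is given by (\ref{eq:rate}) with absolute constants. The infimum is over (\ref{eq:admissible}), and the supremum is over Assumptions 1-3 with $\x^1=0$.
\end{corollary}

\subsection{Separating the Convergence Rate by $\varepsilon$}

The first term of (\ref{eq:rate}) is the smallest when $\rho\ge N^{-4/7}(\ln N)^{8/7}$, and the last when $\rho\le(N\ln N)^{-4/7}$. The middle term covers only the narrow window between these values. Below the second threshold, $\varepsilon$ has no effect on the order of the rate. There the optimal tuning has $1-\theta\approx N^{-4/7}$ and $\eta\approx\frac{\sigma}{\sqrt dL}N^{-5/7}$, up to logarithms. Both exponents equal $\frac12$ when $\rho=1$. Thus a small $\varepsilon$ calls for longer averaging and a smaller learning rate.

\subsection{Necessity of $\varepsilon=\Omega(\frac{\sigma^2}{d})$}

Suppose that some tuning is within a fixed factor $A$ of (\ref{eq:source}). For large $N$, the last two terms of (\ref{eq:rate}) are too large to allow this. Hence Corollary~\ref{cor} forces $\varepsilon=\Omega(A^{-16/3}\frac{\sigma^2}{d})$.

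The corollary also shows that analyses with a weak dependence on $\varepsilon$ must lose a power of $d$ under Assumptions 1-3. Take $L=\Delta=\sigma=1$, $d=\lceil C_0K^{3/2}\rceil$, and $\varepsilon=\frac1{dK}$. Then (\ref{eq:rate}) has order $\frac{d^{4/7}}{K^{1/4}(\ln K)^{1/7}}$. So a guarantee of the form $\frac{d^p}{K^{1/4}}\operatorname{polylog}(K,d,\frac1\varepsilon)$ for tunings in (\ref{eq:admissible}) requires $p\ge\frac47$.

\subsection{Scope of the Lower Bound}

Some restriction on $\beta$ is unavoidable. At $\beta=1$, Algorithm~\ref{alg} is momentum SGD with learning rate $\eta/\sqrt\varepsilon$, and the size of $\varepsilon>0$ is immaterial. The condition $\beta\le1-\frac1K$ says that the second moment warms up within the run. We assume no relation between $\theta$ and $\beta$.

The condition on $\lambda$ includes Adam, the range in Theorem~\ref{thm:upper}, and the range of \citet{li-adamw} for large $K$. We do not treat large total weight decay, time-varying hyperparameters, or NAdamW. Theorem~\ref{thm:lower} applies to the average gradient norm and to every late iterate, but not to the best iterate of the whole run. It is a worst-case statement with very loose constants, and it makes no prediction about a particular training task.

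\subsection{No Conflict with \citep{li-rmsprop}}

The RMSProp analysis of \citet{li-rmsprop} uses an initial second moment that corresponds to $\rho\approx\frac1K$. It assumes a separate variance bound $\sigma_i^2$ for each coordinate, and its rate depends on $\sum_i\sigma_i^2$. Assumption 3 is weaker, because it lets the noise occupy different coordinates at different points. One of our constructions relies on this freedom, and for it $\sum_i\sigma_i^2$ can be far larger than $\sigma^2$. \citet{li-adamw} showed that passing to Assumption 3 costs nothing when $\varepsilon=\frac{\sigma^2}{d}$. Our result shows that their conclusion does not extend to small $\varepsilon$.

\section{Literature Comparisons}

We compare with the closest upper and lower bounds, and identify the earlier ideas that our proofs use.

\subsection{AdamW: Comparison with \citep{li-adamw,li-shampoo}}

\citet{li-adamw} bound the denominator below by $\sqrt\varepsilon$ when they control the momentum error, so their argument gives nothing at $\varepsilon=0$. Their later work on AdamW-style Shampoo \citep{li-shampoo} tracks the analogue of $\rho$. It loses the factor $\rho^{-1/2}$ with weight decay and $\rho^{-1/4}$ without. For AdamW, we find that the exact factor is $\rho^{-3/16}$ and that it saturates. Neither paper proves a lower bound in terms of $\varepsilon$. We take from them the idea of handling weight decay by keeping $\lambda\|\x^k\|_\infty$ at the level of the target accuracy.

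\subsection{Adam: Comparison with Other Upper Bounds}

The bound of \citet{li-rakhlin} is polynomial in $\frac1\varepsilon$. Those of \citet{defossez}, \citet{wang}, and \citet{hong} are logarithmic in the regularizer, under various noise conditions, but depend more strongly on $d$. \citet{zhang} allow $\varepsilon=0$ for finite sums under a growth condition. \citet{liu} treats nonsmooth objectives with a randomly scaled learning rate and a relaxed notion of stationarity. None of these results gives a bound under Assumptions 1-3 that is uniform in $\varepsilon$ and has the factor $\sqrt d$.

Our upper bound pairs each update with the next stochastic gradient, as in the online-learning view of Adam \citep{cutkosky,ahn}. It also uses the observation of \citet{orvieto} that, for $\beta=\theta$, the difference $\bv^k-(\m^k)^2$ is a running estimate of the variance.

\subsection{Adam: Comparison with \citep{kim} and \citep{jin}}

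\citet{kim} assume that the noise has a finite $p$th moment, $1<p\le2$. They prove a lower bound $K^{-\frac{p-1}{2p}}$ for Adam with a shared $\varepsilon$, allowing time-varying hyperparameters. At $p=2$ this is the usual $K^{-1/4}$. \citet{jin} find the sharp rates in fixed dimension with fixed $\theta$, $\beta=1-\frac1K$, and a positive initial second moment. At $p=2$ they also obtain the rate of SGD.

Case 3 of our lower bound has ingredients in common with both papers. Rare large gradients can drive Adam uphill, as \citet{reddi} discovered. \citet{kim} let such motion pay for the descent of noisy coordinates inside a Huber function. \citet{jin} let Adam climb a staircase with pauses on its flat parts. The additional mechanism here is to pass the variance budget among many staircases in turn, so that each climbs with a large variance after its second moment has decayed. Case 2 uses a different mechanism, which couples noiseless and noisy coordinates. It is implemented by smooth interpolation, following \citet{taylor} and \citet{drori}.

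\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Both proofs use the substitution $f(\x)=\frac{\sigma^2}{dL}\widetilde f(\frac{\sqrt dL}{\sigma}\x)$ and $\g^k=\frac{\sigma}{\sqrt d}\widetilde\g^k$. It turns AdamW on $f$ into AdamW on $\widetilde f$, with learning rate $\frac{\sqrt dL}{\sigma}\eta$, regularizer $\rho$, and the same product $\eta\lambda$. We may therefore assume
\begin{equation}\label{eq:normal}
L=1,\qquad\sigma^2=d,\qquad\Delta=d\Gamma,\qquad\varepsilon=\rho,
\end{equation}
and the target accuracy $\gamma\sqrt d\sigma$ becomes $\gamma d$. The supporting lemmas for this section are in Section~\ref{sec:lem-upper}.

\begin{proof}
Under (\ref{eq:normal}) we have $\alpha=a$ and $\eta=\alpha q$. Since $\gamma\le\frac1{10}$,
\begin{equation}\label{eq:basic-upper}
q\le1.1,\qquad\gamma^4\le\alpha\le1.03\gamma^2,\qquad\eta\le1.14\gamma^2,\qquad\eta K\gamma^2\ge\Gamma\ge\gamma^2.
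\end{equation}
Define
\begin{gather*}
\h^k=\nabla f(\x^k),\qquad\bxi^k=\g^k-\h^k,\qquad\z^k=\h^k-\m^{k-1},\qquad\e^k=\g^k-\m^{k-1},\\
\bu^k=\frac{\m^k}{\sqrt{\bv^k+\rho}},\qquad \mathbf S^k=\bv^k-(\m^k)^2+\rho,\qquad \mathbf Q^k=\m^k\bu^k .
\end{gather*}
By Lemma~\ref{lem:potential}, $\mathbf S^k\ge\rho$ and $\|\bu^k\|_\infty\le1$. As $\eta\lambda\le1$, it follows that $\|\x^k\|_\infty\le\|\x^1\|_\infty+\eta K$, so $\lambda\|\x^k\|_\infty\le\gamma$. The iterates are bounded, so all expectations below are finite.

For a sequence of random vectors, write $\av(\y^k)=\frac1{Kd}\sum_{k=1}^K\sum_{i=1}^d\E[\y_i^k]$. Set
\[
H=\av(|\h^k|),\qquad\overline Q=\av(\mathbf Q^{k-1}),\qquad U=\av\big((\bu^{k-1})^2\big)^{1/2}\le1.
\]
Our goal is $H\le80\gamma$.

\medskip\noindent\textbf{(1). Bounding the Gradient by $\overline Q$.}

\noindent From $\z^{k+1}=\theta\z^k+(\h^{k+1}-\h^k)-\alpha\bxi^k$ we get
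\[
\z^k=\theta^{k-1}\h^1+\sum_{t<k}\theta^{k-1-t}(\h^{t+1}-\h^t)-\alpha\sum_{t<k}\theta^{k-1-t}\bxi^t .
\]
We estimate each term in the norm $\av((\cdot)^2)^{1/2}$. Smoothness gives $\|\h^1\|^2\le2d\Gamma$, so the first term is at most $\sqrt{2\Gamma/(\alpha K)}\le\sqrt{2q}\,\gamma$. Since $\|\h^{t+1}-\h^t\|\le\eta\|\bu^t+\lambda\x^t\|$, the triangle inequality bounds the second by $\frac\eta\alpha(U+\gamma)$. The $\bxi^t$ are martingale differences, so the third is at most $\sqrt\alpha$. By (\ref{eq:basic-upper}),
\begin{equation}\label{eq:track}
\av\big((\z^k)^2\big)^{1/2}\le4\gamma+qU\le1.5 .
\end{equation}
The vector $\z^k$ is $\F_{k-1}$-measurable and $\e^k=\z^k+\bxi^k$. Using also (\ref{eq:S}), we obtain
\begin{equation}\label{eq:e}
\av\big((\e^k)^2\big)\le1.5^2+1\le4,\qquad\av(\mathbf S^{k-1})\le\rho+4\le5 .
\end{equation}
In each coordinate, $Q=u^2\sqrt{v+\rho}\ge u^2\sqrt\rho$. Thus $qU\le\gamma+\overline Q^{1/2}$. Also $m^2=Q\sqrt{m^2+S}\le Q(|m|+\sqrt S)$, which gives $|m|\le Q+(Q\sqrt S)^{1/2}$. By Cauchy--Schwarz, $\av(|\m^{k-1}|)\le\overline Q+5^{1/4}\overline Q^{1/2}$. Combining this with (\ref{eq:track}) and $\h^k=\z^k+\m^{k-1}$ yields
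\begin{equation}\label{eq:H}
H\le5\gamma+2.5\,\overline Q^{1/2}+\overline Q .
\end{equation}

\medskip\noindent\textbf{(2). Descent at the New Iterate.}

\noindent For $k\ge2$, expanding $f$ around $\x^k$ gives
\begin{align*}
f(\x^k)-f(\x^{k-1})&\le\langle\h^k,\x^k-\x^{k-1}\rangle+\tfrac12\|\x^k-\x^{k-1}\|^2\\
&\le-\eta\langle\h^k,\bu^{k-1}\rangle+\eta\gamma\|\h^k\|_1+\tfrac12\eta^2(1+\gamma)^2d .
\end{align*}
Since $\bu^{k-1}$ is $\F_{k-1}$-measurable, we may replace $\h^k$ by $\g^k$ in the expected inner product. Summing over $k$, and using $\bu^0=0$ and (\ref{eq:basic-upper}), we have
\[
\av(\g^k\bu^{k-1})\le\frac{\Gamma}{\eta K}+\gamma H+0.61\eta\le2\gamma^2+\gamma H .
\]
Apply Lemma~\ref{lem:potential} in each coordinate, and let $\boldsymbol{\mathcal E}^k$ collect its error terms. Then
\begin{equation}\label{eq:Q}
\overline Q\le3\left(2\gamma^2+\gamma H+\av(\boldsymbol{\mathcal E}^k)\right).
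\end{equation}

\medskip\noindent\textbf{(3). Bounding the Error Uniformly in $\varepsilon$.}

\noindent If $\sqrt\rho\ge\gamma^2\ell$, then $\alpha\le2\gamma^2\sqrt\rho$. From $\mathbf S^{k-1}\ge\rho$ and (\ref{eq:e}), we get $\av(\boldsymbol{\mathcal E}^k)\le2\alpha/\sqrt\rho\le4\gamma^2$.

Otherwise $\alpha\le2\gamma^4\ell\le\gamma^2$ and $q\le\gamma(1+\sqrt\ell)\le\frac1\ell$. Hence $\ln(1+\frac1\alpha)\ge2\ell$ and $\alpha K=\eta K/q\ge\ell$. We apply Lemma~\ref{lem:log} with $t=\gamma^2$ and average by the Cauchy--Schwarz and Jensen inequalities. With (\ref{eq:e}) and $\ln\frac1\theta\le2\alpha$, this gives
\[
\av(\boldsymbol{\mathcal E}^k)\le2\gamma^2+4\left(\frac{2\alpha+\frac1K\ln\big(1+\frac{8K}{\alpha\gamma^4}\big)}{2\ell}\right)^{1/2}.
\]
Here $\frac{8K}{\alpha\gamma^4}\le\alpha K\gamma^{-13}$, so the logarithm is at most $\alpha K+13\ell\le14\alpha K$. Therefore
\[
\av(\boldsymbol{\mathcal E}^k)\le2\gamma^2+4\sqrt{8\alpha/\ell}\le18\gamma^2 .
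\]

In both cases, (\ref{eq:Q}) gives $\overline Q\le60\gamma^2+3\gamma H$. Put $r=H/\gamma$. Then (\ref{eq:H}) implies $0.7r\le11+2.5\sqrt{60+3r}$, which forces $r\le80$.
\end{proof}

\begin{remark}\label{rem:upper}
\textbf{Working without a Lower Bound on the Denominator.}
Step (2) avoids the correlation between a stochastic gradient and its own denominator. The price is the deterministic error $\boldsymbol{\mathcal E}^k$. This error is largest when the variance estimate jumps by a factor of about $\frac1\alpha$. The estimate needs about $\frac1\alpha\ln\frac1\alpha$ steps to decay by the same factor, so such jumps are rare whatever the value of $\varepsilon$. This is the source of the logarithm in (\ref{eq:rate}).
\end{remark}

\subsection{Supporting Lemmas}\label{sec:lem-upper}

Both lemmas concern one coordinate and an arbitrary real sequence $g_1,\dots,g_K$. Let $\beta=\theta=1-\alpha\in[\frac14,1)$, and let $m_k,v_k,e_k,u_k,S_k,Q_k$ be the scalar versions of the quantities above. The first lemma bounds the progress of the update from below. Identity (\ref{eq:S}) is the one observed by \citet{orvieto}.

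\begin{lemma}\label{lem:potential}
We have
\begin{equation}\label{eq:S}
S_k=\rho+\alpha\sum_{t=1}^k\theta^{k-t+1}e_t^2 .
\end{equation}
In particular, $|u_k|\le1$ and $S_k\ge\theta(S_{k-1}+\alpha e_k^2)$. Moreover,
\[
\sum_{k=1}^Kg_ku_{k-1}\ge\frac13\sum_{k=1}^KQ_{k-1}-\sum_{k=1}^K\mathcal E_k,\qquad\text{where}\quad\mathcal E_k=\min\left\{2|e_k|,\frac{\alpha e_k^2}{2\sqrt{S_{k-1}}}\right\},
\]
with $\mathcal E_k=2|e_k|$ when $S_{k-1}=0$.
\end{lemma}

\begin{proof}
Expanding the recursions gives $v_k-m_k^2=\theta(v_{k-1}-m_{k-1}^2+\alpha e_k^2)$, which proves (\ref{eq:S}). Define
\[
\Phi(m,S)=\sqrt{m^2+S}-\sqrt S=\frac{m^2}{\sqrt{m^2+S}+\sqrt S},\qquad\Phi_k=\Phi(m_k,S_k).
\]
Then $\Phi_0=0$ and $0\le\Phi_k\le Q_k$. The second expression and $S_k\ge\theta S_{k-1}$ give $\sqrt\theta\,\Phi_k\le\Phi(m_k,S_{k-1})$. The function $\Phi(\cdot,S)$ is $1$-Lipschitz. For $S>0$, its derivative is $m/\sqrt{m^2+S}$ and its second derivative is at most $1/\sqrt S$. Since $m_k=m_{k-1}+\alpha e_k$, we conclude that
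\[
\sqrt\theta\,\Phi_k\le\Phi_{k-1}+\alpha e_ku_{k-1}+\alpha\mathcal E_k .
\]
Sum over $k$ and use $\frac{1-\sqrt\theta}{\alpha}=\frac1{1+\sqrt\theta}\le\frac23$. This gives $\sum_ke_ku_{k-1}\ge-\frac23\sum_kQ_{k-1}-\sum_k\mathcal E_k$. Finally, $g_ku_{k-1}=Q_{k-1}+e_ku_{k-1}$.
\end{proof}

The second lemma bounds the total error without any dependence on $\rho$.

\begin{lemma}\label{lem:log}
Let $Z=\sum_{k=1}^Ke_k^2$. For every $t>0$,
\[
\sum_{k=1}^K\mathcal E_k\le2tK+2\sqrt Z\left(\frac{K\ln\frac1\theta+\ln\big(1+\frac{2Z}{\alpha t^2}\big)}{\ln(1+\frac1\alpha)}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\mu=\alpha^2t^2/2$ and $X_k=\alpha e_k^2/(S_{k-1}+\mu)$. If $|e_k|\le t$, then $\mathcal E_k\le2t$. If $|e_k|>t$, then
\[
\mathcal E_k^2\overset{a}\le4e_k^2\min\{1,\alpha X_k\}\overset{b}\le4e_k^2\,\frac{\ln(1+X_k)}{\ln(1+\frac1\alpha)} .
\]
For $\overset a\le$, note that $\alpha X_k\ge1$ when $S_{k-1}<\mu$, and that $S_{k-1}+\mu\le16S_{k-1}$ otherwise. In $\overset b\le$ we use the concavity of the logarithm on $[1,1+\frac1\alpha]$. Lemma~\ref{lem:potential} gives $S_k+\mu\ge\theta(S_{k-1}+\mu)(1+X_k)$ and $S_K\le S_0+\alpha Z$. Hence
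\[
\sum_{k=1}^K\ln(1+X_k)\le K\ln\frac1\theta+\ln\Big(1+\frac{\alpha Z}{\mu}\Big),
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We again work under (\ref{eq:normal}). The supporting lemmas are in Section~\ref{sec:lem-lower}. All constants, including those in $\bO(\cdot)$, are absolute, and $c_0$ is chosen sufficiently small at the end.

We first describe the noise used in all three constructions. A \emph{cell} is a set of $M$ coordinates, with $M$ even. Given a mean $g$ and an amplitude $A\ge|g|$, $A>0$, the distribution $\mathcal D(g,A)$ on $\{-A,A\}^M$ is defined as follows. Round $\frac M2(1+\frac gA)$ to a neighboring integer without bias, and give the sign $+$ to a uniformly random subset of that size. Every entry has mean $g$ and variance $A^2-g^2$. The average of the entries, which we call the \emph{input} of the cell, is within $2A/M$ of $g$. It equals $g$ when no rounding is needed, in particular when $g\in\{0,\pm A\}$.

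If a cell only receives such vectors, all its coordinates share one value $V_k=\bv_i^k+\rho$. Consequently, the cell average $m_k$ of $\m^k$ is the moving average of the inputs, and the cell average $x_k$ of $\x^k$ obeys
\[
x_{k+1}=(1-\omega)x_k-\eta\frac{m_k}{\sqrt{V_k}},\qquad\text{where }\omega=\eta\lambda .
\]

\begin{proof}
The hypotheses give $\omega K\le c_0$ and
\begin{equation}\label{eq:basic-lower}
aqK=\frac{\Gamma}{\gamma^2}\ge c_0^{-2},\qquad w\le q\le1.1,\qquad\gamma^4\le a\le\frac{w^2}{\ell},\qquad\rho\le w^2 .
\end{equation}
Thus $aK$ is as large a constant as we wish, and $1/\gamma\le\sqrt K$. Let $k_0=\lceil K/2\rceil$ and $\chi=\min\{1,\alpha K\}$. Since $\delta\ge1/K$, for $k\le K$ we have
\begin{equation}\label{eq:warm}
1-\beta^k\ge\frac{k}{2K},\qquad1-\theta^k\le\chi,\qquad\text{and}\qquad1-\theta^k\ge\frac\chi3\ \text{ if }k\ge k_0 .
\end{equation}

Call a function on $\R^{d_0}$ with an unbiased oracle a \emph{hard instance} if, for $\x^1=0$ and an absolute constant $C\ge1$, the following hold.
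\begin{itemize}
\item We have $d_0\le CK^{3/2}$, the function is $C$-smooth, its initial gap is at most $Cd_0\Gamma$, and the noise variance is at most $Cd_0$.
\item With probability one, $\|\nabla f(\x^k)\|_1\ge d_0\gamma/C$ for $0.9K\le k\le K$.
\item At step $k$ the oracle may draw a label $J_k\in\{0,\dots,K\}$. The distribution of $(\g^k,J_k)$ has finite support and depends only on $k$, $\x^k$, and the earlier labels.
\end{itemize}
By Lemma~\ref{lem:embed}, it suffices to give a hard instance for every tuning in (\ref{eq:admissible}). There are three cases.

\medskip\noindent\textbf{(1). Small Learning Rate: $\chi\eta\le aq$.}

\noindent Take one cell of size $M=2\lceil1/\gamma\rceil$, with average $x$. Let $f=M\psi(x)$, where
\[
\psi'(x)=\min\{\gamma,(x+9\Gamma/\gamma+\gamma)_+\}.
\]
The oracle returns $\mathcal D(\psi'(x),1)$. The function is $1$-smooth and its initial gap is at most $10M\Gamma$. Lemma~\ref{lem:slow} gives $|x_k|\le9\gamma aqK=9\Gamma/\gamma$. So every partial derivative equals $\gamma$ throughout the run.

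\medskip\noindent\textbf{(2). Long Momentum: $\chi\eta>aq$ and $\alpha\le a$.}

\noindent Here a noiseless group of coordinates moves quickly along a gentle slope. Its motion makes the gradient of a noisy cell oscillate, and the momentum averages this oscillation away. We first prescribe the trajectory and then fit a function to it.

Let $\kappa=\frac{\chi\eta}{aq}>1$. Define $s>0$ by $\frac{s^2}{\sqrt{\rho+s^2}}=\frac{\gamma^2}{\kappa}$, and set $\nu=\frac{\chi\eta s}{\sqrt{\rho+s^2}}$. From $s^2\le\frac{\gamma^2}\kappa(\sqrt\rho+s)$ we get $s\le\frac{\gamma^2}{\kappa}+\frac{\gamma\rho^{1/4}}{\sqrt\kappa}\le\frac{\gamma q}{\sqrt\kappa}$. Therefore
\begin{equation}\label{eq:nu}
s\nu K=\Gamma,\qquad\nu\ge\gamma a\sqrt\kappa,\qquad\eta\alpha=\chi\eta\max\{\alpha,\tfrac1K\}\le\kappa a^2q .
\end{equation}

\emph{The noiseless coordinates.} A coordinate that always receives $-s$ follows $y_1=0$ and
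\[
y_{k+1}=(1-\omega)y_k+\nu_k,\qquad\nu_k=\frac{\eta s(1-\theta^k)}{\sqrt{\rho+s^2(1-\beta^k)}} .
\]
For $j\le k$ we have $1-\beta^j\ge\frac jk(1-\beta^k)$, so $\nu_j\le\sqrt{k/j}\,\nu_k$. Hence $0\le y_k\le2k\nu_k$ and $y_{k+1}-y_k\ge\nu_k/2$. By (\ref{eq:warm}), $\nu/3\le\nu_k\le2\nu$ for $k_0\le k\le K$. Thus $y_k$ is increasing and
\begin{equation}\label{eq:y}
y_{k+1}-y_k\ge\nu/6\quad(k_0\le k<K),\qquad sy_k\le4\Gamma\quad(k\le K).
\end{equation}

\emph{The noisy cell.} Let $P=\lceil\frac1{a\sqrt\kappa}\rceil\le K/4$, and fix $k_1\in\{k_0,k_0+P\}$. Set $h_k=0$ for $k\le k_1$. From $k=k_1$ on, let $Ph_k/\gamma$ repeat the triangular wave
\[
0,1,\dots,P,P-1,\dots,-P,\dots,-1
\]
of period $4P$. Then $|h_{k+1}-h_k|\le\gamma/P$, and the sum of $h_k$ over any interval has absolute value at most $\gamma P$.

Take $M=2\lceil P/\gamma\rceil=\bO(K^{3/2})$ and $A=\frac{\gamma M}{2P}\in[1,2]$. Give a cell of size $M$ the vectors $\mathcal D(h_k,A)$. No rounding occurs, so its averages $m_k$ and $x_k$ are deterministic, and they vanish for $k\le k_0$. The sequence $V_k=\rho+A^2(1-\beta^k)$ is nondecreasing, and is at least $\frac14$ for $k\ge k_0$. The identity $m_k=\alpha\sum_{i\ge0}\alpha\theta^i\sum_{j=0}^ih_{k-j}$ shows that $|m_k|\le\alpha\gamma P$. It follows that $|x_k|\le2K\eta\alpha\gamma P$ and $|x_{k+1}-x_k|\le3\eta\alpha\gamma P$. By (\ref{eq:nu}),
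\begin{equation}\label{eq:x}
\frac\gamma P\le\nu,\qquad\frac\gamma P\,|x_{k+1}-x_k|\le3\eta\alpha\gamma^2\le4\nu^2 .
\end{equation}

\emph{The function values.} We construct numbers $E_k$, vanishing for $k\le k_0$, such that
\begin{equation}\label{eq:E}
E_k\ge-16\Gamma,\qquad|E_{k+1}-E_k-h_k(x_{k+1}-x_k)|\le4\nu^2 .
\end{equation}
If $P=1$, take $E_k=0$ and use (\ref{eq:x}). If $P\ge2$, then $P\le\frac2{a\sqrt\kappa}$, and we take
\[
E_k=\sum_{k_0\le t<k}\left(h_t(x_{t+1}-x_t)+\frac{\eta\alpha h_t^2}{2\sqrt{V_t}}\right).
\]
The second inequality of (\ref{eq:E}) again follows from (\ref{eq:x}). For the first, the identity $2\alpha h_tm_t=m_t^2-\theta^2m_{t-1}^2+\alpha^2h_t^2$ gives
\[
-E_k=\frac{\eta}{2\alpha}\sum_{k_0\le t<k}\frac{(m_t^2-m_{t-1}^2)+(1-\theta^2)m_{t-1}^2}{\sqrt{V_t}}+\omega\sum_{k_0\le t<k}h_tx_t .
\]
The weights $1/\sqrt{V_t}$ are nonincreasing and at most $2$. Summation by parts bounds the first sum by $(2+4\alpha K)(\alpha\gamma P)^2$. Writing $x_t$ as the sum of its increments bounds the second sum by $\gamma P\cdot3K\eta\alpha\gamma P$. Hence
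\[
-E_k\le(2+2\alpha K)\eta\alpha\gamma^2P^2\le4aK\cdot\kappa a^2q\cdot\gamma^2\cdot\frac{4}{a^2\kappa}=16\Gamma .
\]

\emph{Interpolation.} Set $\p_k=(x_k,y_k)$, $\G_k=(h_k,-s)$, and $F_k=E_k-sy_k$. For two indices $j,k$, let $n$ count the $t\ge k_0$ with $\min\{j,k\}\le t<\max\{j,k\}$. By (\ref{eq:y}), $\|\p_k-\p_j\|\ge n\nu/6$. For every $t$ between $j$ and $k$, we have $|h_t-h_j|\le n\gamma/P$. So (\ref{eq:x}) and (\ref{eq:E}) give $\|\G_k-\G_j\|\le6\|\p_k-\p_j\|$ and
\[
|F_k-F_j-\langle\G_j,\p_k-\p_j\rangle|=|E_k-E_j-h_j(x_k-x_j)|\le8n^2\nu^2\le288\|\p_k-\p_j\|^2 .
\]
Lemma~\ref{lem:interp} yields an $\bO(1)$-smooth function $F$ on $\R^2$ with these values and gradients. It satisfies $F(0)=0$ and $\inf F\ge-20\Gamma-\gamma^2-s^2\ge-23\Gamma$.

Let $f=MF(x,y)$, where $x$ is the average of the cell and $y$ is the average of $M$ further coordinates. The oracle returns $\mathcal D(h_k,A)$ on the cell and $-s$ on the other coordinates. By induction, the two averages at step $k$ form the point $\p_k$, so the oracle is unbiased. Finally, take the direct sum of the instances for $k_1=k_0$ and $k_1=k_0+P$. Their values of $|h_k|$ add up to $\gamma$ for every $k\ge k_0+P$. This is a hard instance.

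\medskip\noindent\textbf{(3). Short Momentum: $\chi\eta>aq$ and $\alpha>a$.}

\noindent Here the run starts at a global minimizer. Blocks of coordinates take turns using the noise to climb a staircase, and the height they gain keeps another cell on a slope.

\emph{Parameters.} Let $R=2^{12}$ and
\begin{gather*}
n=\left\lceil\frac Ra\right\rceil,\qquad B=\min\left\{\left\lfloor\frac K{4n}\right\rfloor,\left\lceil\frac{7\ell}{\delta n}\right\rceil\right\},\qquad T=Bn,\qquad b=\sqrt{\frac Bn},\\
D=12Rn,\qquad M=2\left\lceil\frac{2Rw}{b}\right\rceil,\qquad W=\frac{\eta nb}{48w}.
\end{gather*}
By (\ref{eq:basic-lower}), $B\ge1$ and $D\le K$. Also $T\le K/4$, and either $T>K/8$ or $\delta T\ge7\ell$. We will use
\begin{equation}\label{eq:stair}
\alpha n\ge R,\qquad\delta T\ge\frac18,\qquad\min\{1,\delta n\}\,b^2\le\frac{8\ell}{n}\le w^2,\qquad W\ge4b .
\end{equation}
The last inequality holds because $\eta n\ge Rq\ge Rw$.

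\emph{The function.} There are $B$ blocks, each consisting of $D$ cells of size $M$. Let $z^{(1)},\dots,z^{(B)}$ be the block averages. There is one further cell of size $M_0=BDM=\bO(T\sqrt n)=\bO(K^{3/2})$, with average $y$. Define the staircase $\phi$ by $\phi(0)=0$ and
\[
\phi'(z)=b\left(1-\frac4W\operatorname{dist}\big(z,W(\mathbb Z+\tfrac12)\big)\right)_+ .
\]
It is nondecreasing and $1$-smooth. It is flat within distance $W/4$ of each multiple of $W$, and rises by $bW/4$ per period. Put $I=\lfloor\frac K{4T}\rfloor\ge\frac K{8T}$, $\Lambda=\frac{IbW}{8}$, and $\gamma'=2^{-15}\gamma$. Since $n\le2R/a$,
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac{\eta K}{3072\,nw}\ge2^{-25}\eta K\gamma^2\ge18\,\eta K\gamma'^2 .
\end{equation}
Let $\psi(0)=0$ and $\psi'(t)=\min\{1,2t_+/\Lambda\}$, and define
\[
f=M_0\,\psi(Y),\qquad Y=\frac1B\sum_{j=1}^B\phi(z^{(j)})+\gamma'y .
\]
Then $f\ge0=f(0)$. We have $\nabla f=\psi'(Y)\G$, where $\G=M_0\nabla Y$ has entries $\phi'(z^{(j)})$ on block $j$ and $\gamma'$ on the last cell. The map $\G$ is $1$-Lipschitz, and $\|\G\|^2\le M_0(b^2+\gamma'^2)$. Also $\Lambda\ge b^2/2$ by (\ref{eq:stair}), and $\Lambda\ge\gamma'^2$ by (\ref{eq:Lambda}). So $f$ is smooth with constant $1+\frac2\Lambda(b^2+\gamma'^2)\le7$.

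\emph{The oracle.} The last cell receives $\mathcal D(\gamma'\psi'(Y),1)$. Divide the steps $k_0,k_0+1,\dots$ into windows of $n$ steps, and assign the windows to the blocks cyclically. Consider a block with average $z$ and common partial derivative $h\in[0,b]$. During its $i$th window, the block \emph{pushes} until the first time that $z\ge iW$. At all other steps it \emph{rests}.

When the block rests, set $g_c=h$ for each of its cells $c$. When it pushes, draw $J_k$ uniformly from $\{1,\dots,D\}$, say that cell $J_k$ is \emph{hit}, and set
\[
g_c=-b+D(h+b)\mathbf 1\{c=J_k\}.
\]
The label is $J_k=0$ if no block pushes. Cell $c$ receives $\mathcal D(g_c,\max\{|g_c|,A_c\})$, where $A_c=Rw$ if the cell was hit at one of the steps $k-n+1,\dots,k$, and $A_c=w$ otherwise.

This oracle is unbiased, and it depends only on $k$, $\x^k$, and the earlier labels. At most one block pushes at a time. So the total variance is at most $DM\cdot4Db^2+M_0(R^2w^2+1)=\bO(M_0)$.

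By (\ref{eq:warm}), every cell of every block has $\sqrt{V_k}\ge w/2$ for $k\ge k_0$. A hit makes the second moment at least $\delta(Db/2)^2=36R^2\delta T\ge R^2w^2$. Hence a hit cell has $\sqrt{V_k}\ge Rw$ at the hit and for the next $n-1$ steps.

\emph{Each block climbs one stair per window.} Fix a block. Its $i$th \emph{epoch} consists of the $T$ steps starting with its $i$th window, cut off at step $K$. Before the first epoch, all inputs vanish and $z=0$. We claim that:
\begin{quote}
Throughout epoch $i$, we have $(i-\frac32)W\le z\le(i+\frac14)W$. Once pushing has stopped, which happens by the end of the window, $|z-iW|\le W/4$ up to and including the start of the next epoch.
\end{quote}
We argue by induction over the steps. We may thus assume that the claim has held so far. In particular, $h=0$ at all resting steps so far, and the inputs at those steps were exactly zero.

At a pushing step $t$, the rounding error of a cell is at most $2Rw/M\le b/2$. Its input therefore has the form $-p_{c,t}+r_{c,t}$. Here $p_{c,t}\in[b/2,2b]$, while $r_{c,t}\in[0,2Db]$ vanishes unless the cell is hit. Set both numbers to zero at resting steps. Then
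\[
z_{k+1}-z_k=\underbrace{\frac\eta D\sum_c\frac{\alpha\sum_{t\le k}\theta^{k-t}p_{c,t}}{\sqrt{V_{c,k}}}}_{\text{term (a)}}-\underbrace{\frac\eta D\sum_c\frac{\alpha\sum_{t\le k}\theta^{k-t}r_{c,t}}{\sqrt{V_{c,k}}}}_{\text{term (b)}}-\omega z_k,
\]
and terms (a) and (b) are nonnegative. We need four estimates, in which we use $\frac{4\eta nb}{Rw}\le\frac W{16}$.

\begin{itemize}
\item[(i)] \emph{The sum of $\omega|z_k|$ over the epoch is at most $W/8$.} Indeed, $|z_k|\le2iW$ and $iT\le K$, so the sum is at most $2\omega KW$.

\item[(ii)] \emph{The sum of term (b) over the epoch is at most $W/8$.} One hit contributes, over all later steps together, at most $2\eta b(\frac1{Rw}+\frac{2\theta^n}{w})\le\frac{4\eta b}{Rw}$, since $\theta^n\le e^{-R}$. The epoch contains at most $n$ hits. For the hits of earlier epochs, the numerators have average at most $2b$ over the cells at the start of the epoch, and then decay by the factor $\theta$ per step. They contribute at most $\frac{4\eta b}{\alpha w}\le\frac{4\eta nb}{Rw}$.

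\item[(iii)] \emph{The sum of term (a) from the last pushing step to the end of the epoch is at most $W/16$.} Its numerators are at most $2b$ at that step and then decay by the factor $\theta$ per step. So the sum is at most $\frac{4\eta b}{\alpha w}$.

\item[(iv)] \emph{If the block pushes at all $n$ steps of the window, the sum of term (a) over the window is at least $2W$.} At least $D-4n\ge D/2$ cells are not hit in windows $i-3,\dots,i$. We show that each of them has $V_{c,k}\le7w^2$ during window $i$. The constant $\rho$ and the base amplitude $w$ contribute at most $2w^2$. The pushes in each of these four windows add at most $\min\{1,\delta n\}b^2\le w^2$. Earlier windows exist only if $T\le K/8$, and then $\delta T\ge7\ell$. Each of them affects the amplitude only during the $2n\le2T$ steps from its start, and the amplitude never exceeds $2Db$. Their total contribution is at most
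\[
2n\delta(2Db)^2\sum_{j\ge4}\beta^{(j-2)T}=\bO(n\,\delta T\,\gamma^{14})=\bO(\gamma^6)\le w^2,
\]
where we use $\delta T\le n+7\ell$ and $n=\bO(\gamma^{-4})$. This proves the bound on $V_{c,k}$. Since $\sum_{j=1}^n(1-\theta^j)\ge n-\frac1\alpha\ge\frac n2$, the sum of term (a) is at least $\frac\eta2\cdot\frac b2\cdot\frac n2\cdot\frac1{3w}=2W$.
\end{itemize}

The epoch starts within $W/4$ of $(i-1)W$, so the block begins by pushing. By (i) and (ii), $z$ stays above $(i-\frac32)W$. By (iv), it reaches $iW$ no later than the end of the window, unless the run ends first. At the last pushing step we thus have $z_k<iW\le z_{k+1}$. From then on, (i) and (ii) give $z\ge iW-W/4$, while (i) and (iii) give $z\le iW+W/4$. This proves the claim.

\emph{The gradient at late iterates.} For $k\ge0.9K$, every block has completed $I$ windows. So $z^{(j)}\ge(I-\frac12)W$ and $\phi(z^{(j)})\ge\Lambda$ for all $j$. Since $M_0\ge n\ge1/\gamma'$, Lemma~\ref{lem:slow} and (\ref{eq:Lambda}) give $\gamma'|y|\le9\eta K\gamma'^2\le\Lambda/2$. Therefore $\psi'(Y)=1$ and $\|\nabla f(\x^k)\|_1\ge M_0\gamma'$. The dimension is $2M_0$, so this is a hard instance.
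\end{proof}

\begin{remark}\label{rem:lower}
\textbf{The Origin of the Exponent $\frac17$.}
Let $\varepsilon=0$ and ignore constants. To reach accuracy $\gamma$, Case 3 requires $\alpha\lesssim\gamma^4\ell$, because otherwise the noise pushes the iterates uphill too quickly. Case 2 requires $\eta\lesssim\alpha\gamma$, because noiseless coordinates move at full speed while the momentum is being averaged. Case 1 requires $\eta K\gamma^2\gtrsim\Gamma$. Together these give $K\gtrsim\frac{\Gamma}{\gamma^7\ell}$. A positive $\varepsilon$ slows down the coordinates with small second moments, and relaxes the first two requirements to $\alpha\lesssim\gamma^2w$ and $\eta\lesssim\alpha q$.
\end{remark}

\subsection{Supporting Lemmas}\label{sec:lem-lower}

The first lemma says that a cell with unit amplitude moves slowly.

\begin{lemma}\label{lem:slow}
Let $0<\bar g\le1$. Suppose that a cell of size $M\ge1/\bar g$ starts at zero and receives $\mathcal D(g_k,1)$ with $|g_k|\le\bar g$ at every step. Then its average satisfies $|x_k|\le9\bar g\chi\eta K$ for all $k\le K$.
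\end{lemma}

\begin{proof}
The inputs are at most $3\bar g$ in absolute value. By (\ref{eq:warm}), $|m_t|\le3\bar g\chi$ and $V_t\ge\frac t{2K}$. The claim follows from $\sum_{t\le K}\sqrt{2K/t}\le3K$.
\end{proof}

The next lemma is a known form of smooth interpolation \citep{taylor,drori}. We include the proof for completeness.

\begin{lemma}\label{lem:interp}
Let $C_1>0$. Suppose that finitely many triples $(\p_k,\G_k,F_k)$ satisfy, for all $j,k$,
\[
\|\G_k-\G_j\|\le C_1\|\p_k-\p_j\|,\qquad|F_k-F_j-\langle\G_j,\p_k-\p_j\rangle|\le C_1\|\p_k-\p_j\|^2 .
\]
Let $L_1=8C_1$ and $F_*=\min_k\big(F_k-\frac{\|\G_k\|^2}{2L_1}\big)$. Then there is an $L_1$-smooth function $F\ge F_*$ with $F(\p_k)=F_k$ and $\nabla F(\p_k)=\G_k$ for all $k$.
\end{lemma}

\begin{proof}
Define the affine and quadratic functions
\[
l_k(\p)=F_k+\tfrac{L_1}2\|\p_k\|^2+\langle\G_k+L_1\p_k,\p-\p_k\rangle,\qquad U_k(\p)=l_k(\p)+L_1\|\p-\p_k\|^2 .
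\]
Let $\widetilde F$ be the closed convex envelope of $\min_kU_k$. Its conjugate $\max_kU_k^*$ is $\frac1{2L_1}$-strongly convex, so $\widetilde F$ is convex and $2L_1$-smooth. Therefore $F=\widetilde F-\frac{L_1}2\|\cdot\|^2$ is $L_1$-smooth. Each $U_k$ lies above the convex function $F_*+\frac{L_1}2\|\cdot\|^2$, so $F\ge F_*$. Finally,
\[
\min_{\p}\,(U_k-l_j)(\p)\ge\left(\frac{L_1}2-C_1-\frac{(L_1+C_1)^2}{4L_1}\right)\|\p_k-\p_j\|^2\ge0 .
\]
Thus $l_j\le\widetilde F\le U_j$, which gives the required value and gradient at $\p_j$.
\end{proof}

The last lemma adjusts the constants and the dimension, and removes the memory of the oracle.

\begin{lemma}\label{lem:embed}
If every tuning in (\ref{eq:admissible}) has a hard instance, then Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Given a tuning, take a hard instance $f_0$ for learning rate $\eta/C$ and weight decay $C\lambda$. Let $f_1(\x)=Cf_0(\x/C)$, with the oracle of $f_0$ at $\x/C$. Under the given tuning, the iterates on $f_1$ are $C$ times those on $f_0$, and the gradients are the same. The function $f_1$ is $1$-smooth and has initial gap at most $C^2d_0\Gamma$.

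Take the direct sum of $\lfloor\frac d{2C^2d_0}\rfloor$ copies of $f_1$, all driven by the same random draws. For large $C_0$, there are at least $\frac d{4C^2d_0}$ copies. They use at most $d/2$ coordinates, have total variance at most $d/2$, and have total gap at most $d\Gamma$. Their gradient has $\ell_1$ norm at least $\frac{d\gamma}{4C^3}$ for $0.9K\le k\le K$.

The objective does not depend on the remaining coordinates. Among them, reserve $\lceil\log_2(K+2)\rceil$ for each step $k\le K$; they fit when $C_0$ is large. At step $k$, write $J_k+1$ in binary, with $J_k=0$ if the instance uses no labels. Return an independent fair sign in each coordinate reserved for step $k$ whose digit is $1$, and return zero in all other remaining coordinates. This keeps the oracle unbiased and adds at most $d/2$ to the variance.

A reserved coordinate is zero until it receives a sign. It is nonzero at all later steps, because its momentum never changes sign and $\omega<1$. Hence $\x^k$ determines $k$ and $J_1,\dots,J_{k-1}$. The distribution of $\g^k$ is therefore a function of $\x^k$ on the finite set of reachable points. At all other points, let the oracle return the exact gradient.
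\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
On $(0,\frac1{10}]$, the function $\gamma\mapsto\gamma^4wq$ is continuous and increasing, and lies between $\gamma^7$ and $2\gamma^4$. So for $K\ge K_0(\Gamma)$, the equation $\gamma^4wq=\Gamma/K=1/N$ has a solution $\gamma\le c_0\min\{1,\sqrt\Gamma\}$, and $\ell=\Theta(\ln N)$. The tuning of Theorem~\ref{thm:upper} with $\lambda=0$ satisfies (\ref{eq:admissible}), because $aK\ge1$. The two theorems then show that the quantity in the corollary is $\Theta(\gamma\sqrt d\sigma)$.

Expanding the product gives
\[
\frac1N=\gamma^4\rho^{3/4}+\gamma^5\rho^{1/2}+\gamma^6\ell\rho^{1/4}+\gamma^7\ell .
\]
The second term equals $(\gamma^4\rho^{3/4})^{2/3}(\gamma^7)^{1/3}$, so it is at most the larger of the first and the last. Hence the largest of the other three terms is $\Theta(1/N)$. Solving for $\gamma$ gives (\ref{eq:rate}).
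\end{proof}

\section*{Conclusion}

This paper determines how the worst-case convergence rate of AdamW in high dimension depends on $\varepsilon$, under smoothness and bounded variance. The rate $\frac{\sqrt d}{K^{1/4}}$ requires $\varepsilon$ of order at least $\frac{\sigma^2}{d}$. With a negligible $\varepsilon$, the best rate over the tunings (\ref{eq:admissible}) is $\frac{\sqrt d}{(K\ln K)^{1/7}}$. For these tunings, a proof that small values of $\varepsilon$ are harmless must therefore use more about the objective or the noise than the analysis of SGD does.

It remains open how the rate passes from $K^{-1/4}$ to $K^{-1/7}$ as the dimension grows from a constant to $K^{3/2}$. We also do not know whether time-varying hyperparameters, large weight decay, or selection of the best iterate can improve the exponent $\frac17$.

\end{document}
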